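# The QAP-R₃ bound dominates all equivariant semidefinite relaxations of order less than n(n−3)/2, for n ≥ 9

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Sotirov and Truetsch showed that the QAP-R₃ bound for the quadratic assignment problem dominates their eigenspace relaxation and a matrix splitting relaxation. We extend this result to a whole class of relaxations and find the exact matrix order at which it fails. The class allows any number of variables and three kinds of valid constraints: affine equations, convex constraints attached to one row or column of the assignment, and linear matrix inequalities that are individually equivariant under relabelling. In dimension $n\ge 9$, the QAP-R₃ bound dominates, on every instance, every such relaxation whose matrix inequalities have order less than $n(n-3)/2$. This is false at order $n(n-3)/2$. For smaller orders not divisible by $n-1$ we identify the supremum of the bounds in the class. Finally, for all large $n$ we construct an instance on which QAP-R₃ is exact and no relaxation in the class of order at most $cn^2/\log n$ is exact, where $c>0$ is an absolute constant.

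**Keywords:** quadratic assignment problem, semidefinite programming bounds, equivariant lifts.

**AMS subject classification:** 90C22, 90C27, 20C30

## Introduction

Let $A,B$ be real symmetric $n\times n$ matrices, and let $\Pi_n$ be the group of permutation matrices. This paper concerns lower bounds for the quadratic assignment problem (QAP)
$$\mathrm{opt}=\min_{X\in\Pi_n}\operatorname{tr}(AXBX^\top).$$

The reference semidefinite programming (SDP) bound is the relaxation QAP-R₃ of Zhao, Karisch, Rendl and Wolkowicz [19], whose matrix variable has order $n^2$. Its cost led to relaxations with matrix variables of order $O(n)$. These include the matrix lifting of Ding and Wolkowicz [8], the matrix splittings of Peng et al. [15, 16], and the eigenspace relaxation of de Klerk, Sotirov and Truetsch [7].

Comparisons with QAP-R₃ have been made one relaxation at a time. Theorems 2.1 and 2.2 of [7] state that it dominates the eigenspace bound and the splitting bound SDRMS-sum. Brosch and de Klerk [5] proved the same for the convex quadratic programming bound. In the other direction, Brixius [4] recently strengthened QAP-R₃ by triangle inequalities.

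A separate line of research compares symmetric SDP formulations with sum-of-squares hierarchies; see Lee, Raghavendra, Steurer and Tan [13] and Fawzi, Saunderson and Parrilo [9]. Over permutations, Braun et al. [3] showed that a fixed level of the Lasserre hierarchy matches the approximation ratio of any coordinate-symmetric SDP of polynomial size for the asymmetric metric traveling salesman problem, on half as many vertices. These results are stated in terms of total size, and they do not single out QAP-R₃.

We consider *equivariant relaxations of order $d$* (Definition 1.2). Each of their linear matrix inequalities (LMIs) has order at most $d$ and is transformed by a congruence when the assignment is relabelled. Their other constraints are affine equations and convex constraints attached to one row or column. The total size is unrestricted, and $A$ and $B$ need not have any symmetry. The two relaxations treated in [7] are examples, of orders $n+1$ and $2n$. We prove the following.

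- For $n\ge9$, QAP-R₃ dominates every equivariant relaxation of order $d<n(n-3)/2$, on every instance. If moreover $n-1$ does not divide $d$, we determine the supremum of these bounds (Theorem 2.1).
- For every $n\ge 9$, an equivariant relaxation of order $n(n-3)/2$ is strictly stronger than QAP-R₃ on an explicit instance (Theorem 3.1).
- For all large $n$, there is an instance on which QAP-R₃ is exact, while all equivariant relaxations of order at most $cn^2/\log n$ stay a positive distance below the optimum (Theorem 4.1).

From [9] we take the idea of writing an equivariant slack matrix as a sum of squares of matrix coefficients of a representation. The link with QAP-R₃ comes from writing its feasible solutions as signed combinations of permutations, with weights of degree two.

## 1 Three types of relaxation for the QAP

Throughout, $n\ge4$. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $J=ee^\top$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Rows of $X$ are indexed by $r,s$ and columns by $i,j$. A function on $\Pi_n$ has *degree at most $t$* if it is given by a polynomial of degree at most $t$ in the entries of $X$.

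### 1.1 The QAP-R₃ relaxation

Let $\Upsilon$ be a symmetric matrix of order $n^2$ with $n\times n$ blocks $\Upsilon^{(ij)}$. It stands for $\operatorname{vec}(X)\operatorname{vec}(X)^\top$, so that $\Upsilon^{(ij)}_{rs}$ stands for $X_{ri}X_{sj}$. Put
$$\bar X_{ri}=\Upsilon^{(ii)}_{rr},\qquad \operatorname{Cov}(\Upsilon)=\Upsilon-\operatorname{vec}(\bar X)\operatorname{vec}(\bar X)^\top .$$
In the formulation of Povh and Rendl [17], the QAP-R₃ bound $\beta_{R_3}$ is the minimum of $\langle B\otimes A,\Upsilon\rangle$ subject to
$$\Upsilon\succeq0,\qquad \Upsilon\ge0,\qquad \bar Xe=\bar X^\top e=e,\qquad \langle J\otimes J,\Upsilon\rangle=n^2,$$
$$\Upsilon^{(ii)}_{rs}=0\quad(r\ne s),\qquad \Upsilon^{(ij)}_{rr}=0\quad (i\ne j). \tag{1}$$

Let $\mathcal P_0$ be the polytope of symmetric $\Upsilon\ge0$ for which $\bar X$ is doubly stochastic and
$$\sum_s\Upsilon^{(ij)}_{rs}=\bar X_{ri}\quad\text{for all } r,i,j,\qquad \sum_j\Upsilon^{(ij)}_{rs}=\bar X_{ri}\quad\text{for all } r,i,s. \tag{2}$$
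This is the RLT1 relaxation of Adams and Johnson [1]. Taking $j=i$ or $s=r$ in (2) shows that (1) holds on $\mathcal P_0$. We include a short proof of the following known fact.

**Lemma 1.1** ([17]). *A matrix $\Upsilon$ is feasible for QAP-R₃ if and only if $\Upsilon\in\mathcal P_0$ and $\operatorname{Cov}(\Upsilon)\succeq0$.*

*Proof.* Sufficiency is immediate. For necessity, write $\Upsilon$ as the Gram matrix of vectors $u_{ri}$. By (1), the $2n$ vectors $\sum_i u_{ri}$ and $\sum_r u_{ri}$ have norm one. Since $\sum_{r,i}u_{ri}$ has norm $n$, they all equal the same unit vector $u_0$. Hence $u_{ri}^\top u_0=\bar X_{ri}$, which gives (2). Moreover, $\operatorname{Cov}(\Upsilon)$ is the Gram matrix of the projections of the $u_{ri}$ onto $u_0^\perp$. ∎

### 1.2 Equivariant relaxations

Suppose we are given points $z_X$ $(X\in\Pi_n)$ of a finite-dimensional real vector space, and an affine function $\varphi$ with $\varphi(z_X)=\operatorname{tr}(AXBX^\top)$. A constraint on $z$ is *valid* if every $z_X$ satisfies it.

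**Definition 1.2.** An *equivariant relaxation of order $d$* is a problem $\inf\varphi(z)$ subject to finitely many valid constraints, each of one of the following types.

**(E)** An affine equation.

**(M)** An LMI $L(z)\succeq0$ of order at most $d$, for which some real representation $\rho$ of $\Pi_n$ satisfies
$$L(z_{PX})=\rho(P)L(z_X)\rho(P)^\top\qquad(P,X\in\Pi_n). \tag{3}$$

**(R)** A constraint $(w_1(z),\dots,w_n(z))\in K$, where $K$ is convex and the $w_s$ are vector-valued affine maps. There must be an index $r$ such that, for each $s$, the value $w_s(z_X)$ depends only on rows $r$ and $s$ of $X$.

The mirror images of (M) and (R) are also allowed. In these, $z_{XP^\top}$ replaces $z_{PX}$ in (3), and columns replace rows.

All these data may depend on $A$ and $B$ in any way, and $\rho$, $K$ and $r$ may vary from one constraint to the next.

**Example 1.3.** Let $B=\sum_i\lambda_iq_iq_i^\top$ be a spectral decomposition. The eigenspace relaxation [7] has variables $X,Y,Q_1,\dots,Q_n$. At $z_X$ one has $Y=XBX^\top$ and $Q_i=Xq_iq_i^\top X^\top$. Its LMIs
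$$\begin{pmatrix}Q_i&Xq_i\\ (Xq_i)^\top&1\end{pmatrix}\succeq0$$
satisfy (3) with $\rho(P)=P\oplus1$. Its remaining constraints are affine equations, $X\ge0$, and bounds on the entries and the Euclidean norm of row $r$ of $Y$ by linear functions of row $r$ of $X$. These inequalities are of type (R), with $w_s=(Y_{rs},e_r^\top X)$. So the relaxation is equivariant of order $n+1$.

**Example 1.4.** Matrix splitting relaxations [15, 16] use a variable $Y'$ for $XFF^\top X^\top$, where $F$ is $n\times m$ with $m\le n$, and impose
$$\begin{pmatrix}I_m&(XF)^\top\\ XF&Y'\end{pmatrix}\succeq0 .$$
Here $\rho(P)=I_m\oplus P$. The other constraints of SDRMS-sum are of the kinds in Example 1.3. It is therefore equivariant of order $2n$, whatever splitting is chosen. Similarly, the matrix lifting LMI of [8], which linearizes the Gram matrix of the rows of $I$, $X$ and $XB$, satisfies (3) with $\rho(P)=I\oplus P\oplus P$.

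### 1.3 The rank-k bound

For $k\ge0$ define
$$\mathcal P_k=\{\Upsilon\in\mathcal P_0:\ \operatorname{vec}(W)^\top\operatorname{Cov}(\Upsilon)\operatorname{vec}(W)\ge0\ \text{ for all } W\in\mathbb R^{n\times n}\text{ of rank at most }k\},$$
$$\beta_k=\min\{\langle B\otimes A,\Upsilon\rangle:\Upsilon\in\mathcal P_k\}.$$
The condition is a real analogue of $k$-positivity for linear maps on matrices [6]. By Lemma 1.1,
$$\beta_0\le\beta_1\le\dots\le\beta_n=\beta_{R_3}\le \mathrm{opt}.$$
We use $\beta_k$ only for comparison and make no claim about the cost of computing it.

## 2 Comparison of the bounds

Our main result is the following.

**Theorem 2.1.** *Let $n\ge9$, $1\le d<n(n-3)/2$ and $k=\lfloor d/(n-1)\rfloor$. For all symmetric $A,B$:*

*(i) Every equivariant relaxation of order $d$ has value at most $\beta_k$. In particular, it is dominated by QAP-R₃.*

*(ii) If $n-1$ does not divide $d$, then $\beta_k$ is the supremum of the values of these relaxations.*

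We use the following facts about the symmetric group; see [11]. Its real irreducible representations are absolutely irreducible and are indexed by the partitions of $n$. The *standard* representation is the action on $e^\perp$, with partition $(n-1,1)$. Let $\mathcal H$ and $\mathcal K$ be the spaces of symmetric and of skew-symmetric matrices, respectively, with zero diagonal and zero row sums. Under $M\mapsto PMP^\top$ they are irreducible, with partitions $(n-2,2)$ and $(n-2,1,1)$. One has $\dim\mathcal H=n(n-3)/2$.

**Theorem 2.2** (Rasala [18]). *For $n\ge9$, every irreducible representation of the symmetric group of dimension less than $n(n-3)/2$ is the trivial or the standard representation, or the product of one of these with the sign.*

The first lemma is essentially the known description of the affine hull of the QAP polytope [12, 14]. We also need to control the degree of the weights.

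**Lemma 2.3.** *For every $\Upsilon\in\mathcal P_0$ there is a function $\mu:\Pi_n\to\mathbb R$ of degree at most two such that*
$$\sum_X\mu(X)=1,\qquad\sum_X\mu(X)X=\bar X,\qquad\sum_X\mu(X)\operatorname{vec}(X)\operatorname{vec}(X)^\top=\Upsilon. \tag{4}$$

*Proof.* Define $\Phi(M)=\sum_{i,j}M_{ij}\Upsilon^{(ij)}$ on $\mathbb R^{n\times n}$. The last equation in (4) says that $\Phi(M)=\sum_X\mu(X)XMX^\top$ for all $M$. By (1), (2) and the symmetry of $\Upsilon$,
$$\Phi(M^\top)=\Phi(M)^\top,\qquad\Phi(ue^\top)=\bar Xue^\top,\qquad\Phi(\operatorname{Diag}u)=\operatorname{Diag}(\bar Xu). \tag{5}$$
The adjoint $\Phi^*$ satisfies (5) with $\bar X^\top$ in place of $\bar X$. So $\Phi^*$ preserves the space $\mathcal U$ spanned by all $ue^\top$, $eu^\top$ and $\operatorname{Diag}u$. Hence $\Phi$ preserves $\mathcal U^\perp=\mathcal H\oplus\mathcal K$. As it commutes with transposition, it preserves each of $\mathcal H$ and $\mathcal K$.

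The modules $\mathbb Re$, $e^\perp$, $\mathcal H$, $\mathcal K$ are absolutely irreducible and pairwise non-isomorphic. By Wedderburn's theorem, some element of the real group algebra acts on them as $1$, $\bar X|_{e^\perp}$, $\Phi|_{\mathcal H}$ and $\Phi|_{\mathcal K}$, respectively. Let $\mu(X)$ be its coefficients. The first two equations of (4) then hold. By (5), the map $M\mapsto\sum_X\mu(X)XMX^\top$ agrees with $\Phi$ on $\mathcal U$, and by construction it agrees with $\Phi$ on $\mathcal U^\perp$. This proves (4).

Finally, replace $\mu$ by its orthogonal projection onto the functions of degree at most two. The sums in (4) are inner products of $\mu$ with such functions, so they do not change. ∎

Given $\Upsilon$, we fix such a $\mu$ and put
$$\tilde{\mathbb E}f=\sum_X\mu(X)f(X),\qquad \bar z=\sum_X\mu(X)z_X .$$
The weights may be negative. The next two lemmas show that $\bar z$ nevertheless satisfies the inequality constraints.

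**Lemma 2.4.** *If $\Upsilon\in\mathcal P_0$, then $\bar z$ satisfies every valid constraint of type (R).*

*Proof.* Let $r$ be the index of the constraint. For each $i$ with $\bar X_{ri}>0$, the matrix with $(s,j)$ entry $\Upsilon^{(ij)}_{rs}/\bar X_{ri}$ is doubly stochastic by (2), and its $(r,i)$ entry is one. By Birkhoff's theorem it is the mean of a probability distribution $p_i$ on $\{X\in\Pi_n:X_{ri}=1\}$. The probability distribution $p=\sum_i\bar X_{ri}p_i$ therefore satisfies
$$\sum_Xp(X)X_{ri}X_{sj}=\Upsilon^{(ij)}_{rs}=\tilde{\mathbb E}[X_{ri}X_{sj}]\qquad\text{for all } i,j,s.$$
A function of rows $r$ and $s$ of a permutation matrix is a linear combination of the products $X_{ri}X_{sj}$. Thus $w_s(\bar z)=\sum_Xp(X)w_s(z_X)$ for every $s$, with the same $p$. So $(w_1(\bar z),\dots,w_n(\bar z))$ is a convex combination of points of $K$. ∎

**Lemma 2.5.** *Let $\Upsilon\in\mathcal P_k$, and let $L(z)\succeq0$ be a valid LMI satisfying (3). Suppose that $\rho\cong\rho_1\oplus(\operatorname{sgn}\otimes\rho_2)$, where each of $\rho_1,\rho_2$ is a direct sum of trivial representations and at most $k$ standard ones. If $n\ge6$, or if $\rho_2$ is absent, then $L(\bar z)\succeq0$.*

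*Proof.* By validity, $L(z_I)=\sum_av_av_a^\top$ for some vectors $v_a$. By (3), for every vector $u$,
$$u^\top L(\bar z)u=\sum_a\tilde{\mathbb E}\big[(u^\top\rho(X)v_a)^2\big].$$
A matrix coefficient of the standard representation has the form $x^\top Xy=\langle xy^\top,X\rangle$. Therefore
$$u^\top\rho(X)v_a=f_1(X)+\operatorname{sgn}(X)f_2(X),$$
where each of $f_1,f_2$ has the form $f=\alpha+\langle W,X\rangle$ with $\operatorname{rank}W\le k$. For such an $f$,
$$\tilde{\mathbb E}[f^2]=(\tilde{\mathbb E}f)^2+\operatorname{vec}(W)^\top\operatorname{Cov}(\Upsilon)\operatorname{vec}(W)\ge0 .$$

It remains to show that the cross term $\sum_X\operatorname{sgn}(X)\mu(X)f_1(X)f_2(X)$ vanishes. This is clear if $\rho_2$ is absent, so let $n\ge 6$. The function $\mu f_1f_2$ has degree at most four, and a monomial of degree at most four avoids at least two rows of $X$. Exchanging two such rows preserves the monomial and reverses $\operatorname{sgn}(X)$. Each monomial thus contributes zero. ∎

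Transposition of $X$ preserves degrees and induces a symmetry of each $\mathcal P_k$. Hence both lemmas also hold for the mirror images of (R) and (M), with the same $\bar z$.

*Proof of Theorem 2.1.* (i) Let $\Upsilon\in\mathcal P_k$ attain $\beta_k$. By (4), the point $\bar z$ satisfies every valid affine equation, and $\varphi(\bar z)=\beta_k$. Lemma 2.4 covers the constraints of type (R). By Theorem 2.2, a representation of dimension at most $d$ has only trivial, sign, standard and sign-twisted standard constituents. At most $k$ of these have dimension $n-1$. So Lemma 2.5 covers the constraints of type (M), and $\bar z$ is feasible.

(ii) Use $\Upsilon$ as the variable, with $z_X=\operatorname{vec}(X)\operatorname{vec}(X)^\top$. The polytope $\mathcal P_0$ is defined by constraints of types (E) and (R), which settles the case $k=0$.

Let $k\ge1$, and let the columns of $U$ be an orthonormal basis of $e^\perp$. For $F\in\mathbb R^{n\times k}$ put $T_F=F^\top\otimes U^\top$ and
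$$L_F(\Upsilon)=\begin{pmatrix}1&(T_F\operatorname{vec}\bar X)^\top\\ T_F\operatorname{vec}\bar X&T_F\Upsilon T_F^\top\end{pmatrix}.$$
At $z_X$ this is the outer product of $(1,\operatorname{vec}(U^\top XF))$ with itself. So $L_F\succeq0$ is valid and satisfies (3) with $\rho(P)=1\oplus(I_k\otimes U^\top PU)$. Its order is $k(n-1)+1\le d$.

A matrix $W$ of rank at most $k$ can be written as $W=GF^\top$ with $G,F\in\mathbb R^{n\times k}$. Then $\operatorname{vec}(W)-T_F^\top\operatorname{vec}(U^\top G)$ has the form $\operatorname{vec}(ea^\top)$. For $\Upsilon\in\mathcal P_0$, such vectors lie in the kernel of $\operatorname{Cov}(\Upsilon)$, by (2). By the Schur complement, $L_F(\Upsilon)\succeq0$ means $T_F\operatorname{Cov}(\Upsilon)T_F^\top\succeq0$. Hence a point of $\mathcal P_0$ that satisfies all these LMIs lies in $\mathcal P_k$.

Let $\gamma<\beta_k$. The open sets $\{\Upsilon: L_F(\Upsilon)\not\succeq0\}$ cover the compact set $\{\Upsilon\in\mathcal P_0:\langle B\otimes A,\Upsilon\rangle\le\gamma\}$. A finite subcover gives an equivariant relaxation of order $d$ with value greater than $\gamma$. ∎

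The proof uses only that the objective has degree at most two. The theorem therefore also holds with a linear term, as needed in branch-and-bound.

The representations in the eigenspace and SDRMS-sum relaxations have one standard constituent, and all their other constituents are trivial. Lemmas 2.3–2.5 thus give the following sharpening of [7, Theorems 2.1 and 2.2], without use of Theorem 2.2.

**Corollary 2.6.** *For $n\ge4$, the eigenspace and SDRMS-sum bounds are at most $\beta_1$. This remains true if any number of eigenbases and splittings are combined in one relaxation, together with any valid constraints of types (E) and (R).*

## 3 Sharpness of the order bound

The order in Theorem 2.1(i) cannot be increased by even one.

**Theorem 3.1.** *Let $n\ge9$ and $B=bb^\top$ with $b=e_1+e_2+e_3+e_4$. Define the symmetric matrix $A$ by*
$$x^\top Ax=\delta_{12}+\delta_{34}-\delta_{23}+(6n-31)\delta_{14},\qquad \delta_{rs}=(x_r-x_s)^2.$$
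*Then $\beta_{R_3}\le-1/4$, whereas some equivariant relaxation with a single LMI, of order $n(n-3)/2$, has value $\mathrm{opt}=0$.*

*Proof.* For $X\in\Pi_n$, the vector $x=Xb$ is a $0/1$ vector with four ones, and the objective equals $x^\top Ax$. Writing $\delta_{rs}=(1-y_ry_s)/2$ with $y_r=2x_r-1$ gives
$$2(\delta_{12}\delta_{34}-\delta_{14}\delta_{23})=\delta_{12}+\delta_{34}-\delta_{14}-\delta_{23}.$$
Let $\mathcal E$ be the set of two-element subsets of $\{1,\dots,n\}\setminus\{1,4\}$. If $\delta_{14}=1$, the other coordinates contain three ones and $n-5$ zeros. Hence $\sum_{\{r,s\}\in\mathcal E}\delta_{14}\delta_{rs}=3(n-5)\delta_{14}$, and so
$$x^\top Ax=2\delta_{12}\delta_{34}+2\sum_{\{r,s\}\in\mathcal E\setminus\{\{2,3\}\}}\delta_{14}\delta_{rs}. \tag{6}$$

For distinct $r,s,r',s'$, the symmetric part $M$ of $(e_r-e_s)(e_{r'}-e_{s'})^\top$ lies in $\mathcal H$, and $\langle M,xx^\top\rangle^2=\delta_{rs}\delta_{r's'}$. Let $h_X$ be the coordinate vector, in an orthonormal basis of $\mathcal H$, of the orthogonal projection of $XBX^\top$ onto $\mathcal H$. By (6), there is a matrix $G\succeq0$ with $\operatorname{tr}(AXBX^\top)=h_X^\top Gh_X$ for all $X\in\Pi_n$.

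Take variables $(Y,Z)$ with $z_X=(XBX^\top,h_Xh_X^\top)$, and consider
$$\inf\{\operatorname{tr}(AY):\ \operatorname{tr}(AY)=\langle G,Z\rangle,\ Z\succeq0\}.$$
The LMI satisfies (3) with the representation on $\mathcal H$. So this relaxation is equivariant of order $n(n-3)/2$. Its objective is nonnegative on the feasible set and vanishes at $z_I$. Its value and $\mathrm{opt}$ are therefore both zero.

We now construct a feasible solution of QAP-R₃. Give $\sigma\in\{\pm1\}^3$ the signed weight
$$\tfrac18\Big(1+\tfrac12(\sigma_1\sigma_2+\sigma_1\sigma_3-\sigma_2\sigma_3)\Big).$$
The weights sum to one and have two properties:

(a) Their marginals on any two coordinates are nonnegative.

(b) The square of any affine function of $\sigma$ has a nonnegative weighted sum. Indeed, the first moments vanish, and the matrix of second moments has eigenvalues $0,\frac32,\frac32$.

Define $x=x(\sigma)$ by $x_r=(1+\sigma_r)/2$ for $r\le3$, $x_4=x_1$, $x_{r+4}=1-x_r$ for $r\le4$, and $x_r=0$ for $r>8$. This vector has four ones. Given $\sigma$, let $X$ be uniformly distributed on $\{X\in\Pi_n:Xb=x\}$. Let $\Upsilon$ be the weighted sum over $\sigma$ of the second moment matrices of $\operatorname{vec}(X)$. It satisfies all the equations of QAP-R₃. The conditional mean of $X_{ri}X_{sj}$ is a nonnegative function of $(x_r,x_s)$ alone, so $\Upsilon\ge0$ by (a).

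Each conditional second moment matrix is the outer product of the conditional mean with itself, plus the conditional covariance. The mean of $X$ is $xb^\top/4+(e-x)(e-b)^\top/(n-4)$, which is affine in $\sigma$. By (b), the outer products have a positive semidefinite weighted sum.

Given $\sigma$, the matrix $X$ consists of two independent uniform permutation blocks, of orders $4$ and $n-4$. A uniform block of order $m$ with row set $S$ and column set $S'$ has covariance $(m-1)^{-1}D_{S'}\otimes D_S$, where
$$D_S=\frac1m\sum_{\{r,s\}\subseteq S}(e_r-e_s)(e_r-e_s)^\top .$$
The column sets do not depend on $\sigma$. So the conditional covariance is a combination of fixed positive semidefinite matrices with coefficients $x_rx_s$ and $(1-x_r)(1-x_s)$. By (a), its weighted sum is positive semidefinite. Thus $\Upsilon\succeq0$.

The weighted sums of $\delta_{12},\delta_{34},\delta_{23},\delta_{14}$ are $\frac14,\frac14,\frac34,0$. The objective value of $\Upsilon$ is therefore $-\frac14$. ∎

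The solution just constructed violates the triangle inequality $\delta_{23}\le\delta_{12}+\delta_{13}$; compare [4, Proposition 5]. The triangle inequalities, together with $\delta_{14}\ge0$, imply $x^\top Ax\ge0$ by linear combination. This explains two features of Definition 1.2. Scalar inequalities that depend on three rows of $X$ cannot be admitted in (R). Nor is it enough that relabelling permutes the LMIs among themselves, since the triangle inequalities form such a family, of order one.

## 4 Strict dominance

We now show that the inequality in Theorem 2.1(i) between equivariant relaxations and QAP-R₃ can be strict up to nearly quadratic order.

**Theorem 4.1.** *There are constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ there are symmetric $n\times n$ matrices $A,B$ and a number $\varepsilon>0$ such that $\beta_{R_3}=\mathrm{opt}$, while every equivariant relaxation of order at most $cn^2/\log n$ has value at most $\mathrm{opt}-\varepsilon$.*

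The instance forces the assignment to be a cyclic shift combined with sign changes. Only the zero shift carries a cost, given by a positive semidefinite form in the signs. A low-rank matrix $W$ cannot isolate this shift and also involve many of the signs.

### 4.1 A sparse positive semidefinite matrix

We need a sparse matrix of large factor width in the sense of [2]. We use the fast Fourier transform together with a generic evaluation point, a device borrowed from the masking scheme of Goudarzi, Joux and Rivain [10].

**Lemma 4.2.** *Let $m\ge4$ be a power of two, $\nu=4m(2+\log_2m)$ and $\Delta=27$. There are symmetric matrices $H,M$ of order $\nu$ such that:*

*(i) $H\succeq0$, and each row of $H$ has at most $\Delta$ nonzero entries;*

*(ii) $M$ has unit diagonal, and $y^\top My>0$ for all $y\ne0$ with fewer than $m$ nonzero entries;*

*(iii) $\langle H,M\rangle<0$.*

*Proof.* Identify $f\in\mathbb R^m$ with a real polynomial of degree less than $m$. The radix-two fast Fourier transform computes the values of $f$ at the $2m$-th roots of unity $\xi_j$. Its network has $\nu/2$ complex nodes. Each non-input node is a fixed linear combination of two earlier nodes, and each node is used at most twice.

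Collect the real and imaginary parts of all nodes in a vector $Tf\in\mathbb R^\nu$. The range of $T$ is the kernel of a matrix $R$ with at most five nonzero entries in each row and column. The rows of $R$ express the equations of the network, together with the conditions that the inputs are real and that the $m$ padding inputs vanish.

Choose $\zeta\in\mathbb R$ such that $u=(1,\zeta,\dots,\zeta^{m-1})^\top$ lies in no subspace spanned by fewer than $m$ rows of $T$. This is possible because there are finitely many such subspaces, and each contains $u$ for at most $m-1$ values of $\zeta$. There is then a number $\theta$ with $0<\theta<\|u\|^2$ such that $(u^\top g)^2\le\theta\|g\|^2$ for all $g$ in these subspaces. The matrix
$$\Sigma=T(I-uu^\top/\theta)T^\top$$
satisfies $R\Sigma=0$, and $y^\top\Sigma y\ge0$ whenever $y$ has fewer than $m$ nonzero entries.

Since $\deg f^2<2m$, Lagrange interpolation gives complex numbers $b_j$, independent of $f$, with
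$$(u^\top f)^2=f(\zeta)^2=\operatorname{Re}\sum_jb_jf(\xi_j)^2 .$$
Hence $T^\top QT=uu^\top$ for a real symmetric block diagonal matrix $Q$ with blocks of order two. In particular,
$$\langle Q,\Sigma\rangle=\|u\|^2-\|u\|^4/\theta<0.$$

Choose $\varepsilon_1>0$ with $\langle Q+\varepsilon_1I,\Sigma\rangle<0$. The matrix $Q+\varepsilon_1I$ is positive definite on $\ker R$. By Finsler's lemma, $H_0=Q+\varepsilon_1I+\tau R^\top R$ is positive definite for large $\tau$. It has at most $27$ nonzero entries per row, and $\langle H_0,\Sigma\rangle<0$. Put $M_0=\Sigma+\varepsilon_2I$, with $\varepsilon_2>0$ so small that $\langle H_0,M_0\rangle<0$. Finally, let $D$ be diagonal with $D_{aa}=(M_0)_{aa}^{1/2}>0$, and take $H=DH_0D$ and $M=D^{-1}M_0D^{-1}$. ∎

### 4.2 Construction of the instance

Let $n$ be large, $\ell=\Delta+1$ and $N=\lfloor n/(2\ell)\rfloor$. Take the largest power of two $m$ for which $\Delta^2\nu\le N$, and put $k=\lfloor(m-1)/\ell\rfloor$. Then $k\ge c'n/\log n$ for an absolute constant $c'>0$. Let $H,M$ be as in Lemma 4.2.

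Let $V=\{1,\dots,\ell\}\times\mathbb Z_N$. We call the first coordinate of $v\in V$ its *layer*, and write $v+t$ for translation of the second coordinate by $t\in\mathbb Z_N$.

The graph of the nonzero off-diagonal entries of $H$ has a proper $\ell$-colouring. We place its vertices one at a time at distinct points of $V$, each in the layer given by its colour, so that no edge is a translate of another edge. At each step fewer than $\nu$ positions are occupied. Each pair consisting of a placed neighbour and a placed edge excludes at most one further position, and there are at most $\Delta^2\nu/2$ such pairs. Two edges at the new vertex are never translates of each other, because a translation between them would fix that vertex. So a position is always available.

Extend $H$ by zeros, and $M$ by an identity block, to matrices indexed by $V$. Properties (i)–(iii) of Lemma 4.2 persist. Moreover, if $v\ne v'$ and $H_{vv'}\neq0$, then $v$ and $v'$ lie in different layers, and
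$$H_{v+t,\,v'+t}=0\qquad\text{for all } t\ne0. \tag{7}$$

Identify $2\ell N$ of the indices $1,\dots,n$ with $V\times\{\pm1\}$. For $t\in\mathbb Z_N$ and $\sigma\in\{\pm1\}^V$, let $X_{t,\sigma}\in\Pi_n$ send $e_{(v,\alpha)}$ to $e_{(v+t,\sigma_v\alpha)}$ and fix the remaining unit vectors. These matrices form a group $\Gamma$. Choose a symmetric integer matrix $C$ such that $C_{ij}=C_{rs}$ exactly when the sets $\{i,j\}$ and $\{r,s\}$ lie in the same $\Gamma$-orbit. Singletons are included here.

Fix $v_0\in V$. Define symmetric matrices $\hat A,\hat B$ by
$$\hat A_{(v,\alpha),(v',\alpha')}=\tfrac14\alpha\alpha',\qquad \hat B_{(v,\alpha),(v',\alpha')}=\alpha\alpha'H_{vv'}\qquad(v\ne v',\ H_{vv'}\ne0),$$
$$\hat A_{(v_0,\alpha),(v_0,\alpha)}=\tfrac12,\qquad\hat B_{(v_0,\alpha),(v_0,\alpha)}=\operatorname{tr}H,$$
with all other entries zero. The instance is
$$A=\hat A-\lambda C,\qquad B=\hat B+\lambda C,$$
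where $\lambda>0$ will be large.

### 4.3 The two bounds for this instance

Put $f_v=e_{(v,1)}-e_{(v,-1)}$ and $a_v=\frac12\operatorname{vec}(f_vf_v^\top)$. Define the linear functions
$$\psi(\Upsilon)=\sum_{v,v'\in V}H_{vv'}\,a_v^\top\Upsilon a_{v'},\qquad \pi(\Upsilon)=\sum_{i,j,r,s:\ C_{rs}\ne C_{ij}}\Upsilon^{(ij)}_{rs}.$$

**Lemma 4.3.** *If $\Upsilon\in\mathcal P_0$ and $\pi(\Upsilon)=0$, then $\langle\hat B\otimes\hat A,\Upsilon\rangle=\psi(\Upsilon)$.*

*Proof.* If $\Upsilon^{(ij)}_{rs}>0$, then $\bar X_{ri}>0$ and $\bar X_{sj}>0$ by (2). Hence $C_{rs}=C_{ij}$, $C_{rr}=C_{ii}$ and $C_{ss}=C_{jj}$. If in addition $i=(v,\alpha)$ and $j=(v',\alpha')$ with $v,v'$ in different layers, it follows that
$$r=(v+t,\gamma),\qquad s=(v'+t,\gamma') \tag{8}$$
for a common $t$ and some signs $\gamma,\gamma'$. By (7), only $t=0$ contributes to $\langle\hat B\otimes\hat A,\Upsilon\rangle$. So the off-diagonal entries of $\hat B$ contribute exactly $\sum_{v\ne v'}H_{vv'}a_v^\top\Upsilon a_{v'}$.

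Put $p(v,\alpha)=\sum_\gamma\bar X_{(v,\gamma),(v,\alpha)}$. For $i,j$ as above, (2) and (8) give
$$p(v,\alpha)=\sum_{\gamma,\gamma'}\Upsilon^{(ij)}_{(v,\gamma),(v',\gamma')}=p(v',\alpha').$$
There are at least two layers, so $p$ is constant. By (1), the diagonal entries of $\hat B$ contribute $p\operatorname{tr}H$.

It remains to show that $a_v^\top\Upsilon a_v=p$. Let $i=(v,\alpha)$, $j=(v,-\alpha)$ and $r=(v,\gamma)$. Then $C_{rs}=C_{ij}$ only for $s=(v,-\gamma)$, and for this $s$ we get $\Upsilon^{(ij)}_{rs}=\bar X_{ri}$ from (2). These four entries sum to $2p$, and so do the four diagonal entries of $\Upsilon$ that occur in $a_v^\top\Upsilon a_v$. All eight have coefficient $\frac14$. The other entries that occur vanish by (1). ∎

**Lemma 4.4.** *For all sufficiently large $\lambda$ there is a number $c_0$ such that $\beta_{R_3}=\mathrm{opt}=c_0$. The objective value of $X_{t,\sigma}$ is $c_0$ for $t\ne0$, and $c_0+\sigma^\top H\sigma$ for $t=0$.*

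*Proof.* With $\delta=C_{rs}-C_{ij}$, we have
$$A_{rs}B_{ij}=\hat A_{rs}\hat B_{ij}+\tfrac{\lambda^2}2\delta^2-\lambda\delta(\hat A_{rs}+\hat B_{ij})+\Big[\lambda\hat A_{rs}C_{rs}-\tfrac{\lambda^2}2C_{rs}^2\Big]-\Big[\lambda\hat B_{ij}C_{ij}+\tfrac{\lambda^2}2C_{ij}^2\Big].$$
On $\mathcal P_0$ we have $\sum_{i,j}\Upsilon^{(ij)}_{rs}=\sum_{r,s}\Upsilon^{(ij)}_{rs}=1$. The two brackets therefore contribute a constant $c_0$ to the objective. Let $\kappa=\max|\hat A_{rs}|+\max|\hat B_{ij}|$ and $\lambda\ge2\kappa$. As $\delta$ is an integer, every $\Upsilon\in\mathcal P_0$ satisfies
$$\langle B\otimes A,\Upsilon\rangle\ge c_0+\langle\hat B\otimes\hat A,\Upsilon\rangle+(\lambda^2/2-\lambda\kappa)\,\pi(\Upsilon), \tag{9}$$
with equality if $\pi(\Upsilon)=0$.

By Lemma 4.3 there is a number $\kappa'\ge0$, independent of $\lambda$, such that
$$\langle\hat B\otimes\hat A,\Upsilon\rangle\ge\psi(\Upsilon)-\kappa'\pi(\Upsilon)$$
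at each of the finitely many vertices of $\mathcal P_0$, and hence on all of $\mathcal P_0$. Take $\lambda$ so large that $\lambda^2/2-\lambda\kappa\ge\kappa'$. Then the objective is at least $c_0+\psi(\Upsilon)$ on $\mathcal P_0$. If $\Upsilon\succeq0$, then $\psi(\Upsilon)\ge0$ because $H\succeq0$. Thus $\beta_{R_3}\ge c_0$.

At $\Upsilon=\operatorname{vec}(X_{t,\sigma})\operatorname{vec}(X_{t,\sigma})^\top$ we have $\pi=0$. Also, $a_v^\top\operatorname{vec}(X_{t,\sigma})$ equals $\sigma_v$ for $t=0$ and zero otherwise. Equality in (9) and Lemma 4.3 now give the stated objective values. In particular $\mathrm{opt}\le c_0$. ∎

**Lemma 4.5.** *For $\lambda$ as in Lemma 4.4, one has $\beta_k<c_0$.*

*Proof.* For $0<\eta<1$, give $X_{t,\sigma}$ the signed weight
$$\eta\,2^{-|V|}\Big(1+\tfrac12\sum_{v\ne v'}M_{vv'}\sigma_v\sigma_{v'}\Big)\quad\text{if } t=0,\qquad\quad\frac{1-\eta}{N-1}\,2^{-|V|}\quad\text{if } t\ne0 .$$
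The weights sum to one. Given $t$, the first moments of $\sigma$ vanish, and its second moment matrix is $M$ for $t=0$ and $I$ otherwise. Let $\Upsilon_\eta$ be the weighted sum of the matrices $\operatorname{vec}(X_{t,\sigma})\operatorname{vec}(X_{t,\sigma})^\top$.

For fixed $t$, each entry of such a matrix depends on at most two coordinates of $\sigma$. The marginals on two coordinates are nonnegative, since $|M_{vv'}|\le1$ by Lemma 4.2(ii). Hence $\Upsilon_\eta\in\mathcal P_0$. By Lemma 4.4, its objective value is $c_0+\eta\langle H,M\rangle<c_0$. We show that $\Upsilon_\eta\in\mathcal P_k$ for small $\eta$.

Let $\operatorname{rank}W\le k$. Then
$$\langle W,X_{t,\sigma}\rangle=g_t+\omega_t^\top\sigma,\qquad(\omega_t)_v=\tfrac12f_{v+t}^\top Wf_v,$$
where $g_t$ does not depend on $\sigma$. The marginal of $t$ is a probability distribution, so $g_t$ has nonnegative variance. Therefore
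$$\operatorname{vec}(W)^\top\operatorname{Cov}(\Upsilon_\eta)\operatorname{vec}(W)\ \ge\ \eta\,\omega_0^\top M\omega_0+\frac{1-\eta}{N-1}\sum_{t\ne0}\|\omega_t\|^2 . \tag{10}$$

For each layer, form the $N\times N$ matrix with $(v+t,v)$ entry $(\omega_t)_v$, where $v$ runs over that layer. It equals $\frac12F^\top WF$, where $F$ has the corresponding $f_v$ as columns. So it has rank at most $k$.

Let $\Omega$ be the set of all arrays $\omega=(\omega_t)_{t\in\mathbb Z_N}$ of norm one for which these $\ell$ matrices have rank at most $k$ and $\omega_0^\top M\omega_0\le0$. This set is compact and does not depend on $\eta$. Suppose that some $\omega\in\Omega$ has $\omega_t=0$ for all $t\ne0$. Then its $\ell$ matrices are diagonal, so $\omega_0$ is a nonzero vector with at most $\ell k<m$ nonzero entries. This contradicts Lemma 4.2(ii).

Consequently $\sum_{t\ne0}\|\omega_t\|^2$ is bounded below on $\Omega$ by a positive number. For sufficiently small $\eta$, the right-hand side of (10) is then nonnegative on $\Omega$. It is also nonnegative whenever $\omega_0^\top M\omega_0\ge0$. By homogeneity it is nonnegative for every $W$ of rank at most $k$, and so $\Upsilon_\eta\in\mathcal P_k$. ∎

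*Proof of Theorem 4.1.* Lemmas 4.4 and 4.5 give $\beta_k<\beta_{R_3}=\mathrm{opt}$, with $k\ge c'n/\log n$. Put $c=c'/2$ and $\varepsilon=\mathrm{opt}-\beta_k$. For large $n$, every $d\le cn^2/\log n$ satisfies $d<n(n-3)/2$ and $\lfloor d/(n-1)\rfloor\le k$. The result now follows from Theorem 2.1(i). ∎

## 5 Concluding remarks

For $n\ge9$, new splittings, further auxiliary variables and stronger row constraints cannot raise an equivariant relaxation of order less than $n(n-3)/2$ above QAP-R₃. An improvement requires either a larger LMI or a constraint outside Definition 1.2, such as the triangle inequalities used in [4].

Two questions remain open. We do not know whether Theorem 4.1 extends to all orders below $n(n-3)/2$. Its proof also gives no useful estimate of $\varepsilon$, and we have not determined how large $\beta_{R_3}-\beta_k$ can be relative to the size of the data.
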